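\documentclass[10pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{aspt}{Assumption}
\newtheorem{defn}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\gE}{\mathcal{E}}
\newcommand{\gG}{\mathcal{G}}
\newcommand{\gK}{\mathcal{K}}
\newcommand{\gL}{\mathcal{L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\off}{\mathrm{off}}
\newcommand{\on}{\mathrm{on}}
\newcommand{\hyb}{\mathrm{hyb}}
\newcommand{\simu}{\mathrm{sim}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\wid}{wid}
\DeclareMathOperator{\poly}{poly}

\title{The Sample Complexity Of Online And Hybrid RL\\ With A Linear Optimal Q-Function}
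\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guarantees for hybrid reinforcement learning (RL) usually assume Bellman completeness. We determine the cost of assuming only that the optimal Q-function is linear in $d$ known features. For every dimension $d\ge3$, horizon $H\ge2$, number of actions $A\ge2$ and small $\epsilon$, the minimax number of episodes needed to find an $\epsilon$-optimal policy is $(\Lambda H/\epsilon)^{\Theta(1)}$, where
\[
\Lambda=\min\Big\{2^d,\ \min_{1\le k\le H}A^{k-1}\tbinom{d+\lceil H/k\rceil}{d}\Big\}
\]
and the constants in the exponent are absolute. The upper bound uses only online episodes and allows arbitrary stochastic transitions. The lower bound holds even if the learner also has a simulator and offline trajectories that cover an optimal policy. With two actions, $\log\Lambda$ has order $\log d+\sqrt{H\log(2+d^2/H)}$ until $H=d^2$, and order $d$ afterwards. Thus two actions already force $2^{\Omega(d)}$ samples, while $2^{O(d)}\poly(H/\epsilon)$ samples suffice for any number of actions.
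\end{abstract}

\section{Introduction}

A hybrid RL agent receives a dataset of past trajectories and may then collect more of its own \citep{song2023,li2023,tan2024linear}. \citet{tanxu2024} showed that an optimistic algorithm can exploit such data under general function approximation even when coverage is limited. Their analysis needs the function class to be closed under the Bellman operator, and they ask whether it could be enough for the class to contain the optimal Q-function $Q^\star$.

Linear classes are the basic test case. Under completeness, polynomially many online episodes suffice \citep{zanette2020}. Under realizability alone, \citet{weisz2021} proved a lower bound of $2^{\Omega(\min\{d,H\})}$ with exponentially many actions, and an upper bound of $d^{O(H)}$ with a simulator. \citet{wang2021} extended the lower bound to online learning with a constant gap. \citet{weisz2022} proved a lower bound of $2^{\Omega(\min\{d^{1/4},H^{1/2}\})}$ with $\min\{d^{1/4},H^{1/2}\}$ actions. They also gave a planner with polynomial query cost for constantly many actions and deterministic transitions, and left the stochastic case open. For deterministic transitions and constantly many actions, \citet{kane2023} gave algorithms that run in time $\exp(\tilde O(\min\{d,\sqrt H\}))$, along with conditional computational lower bounds.

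These results concern different ranges of parameters and different forms of access, and with few actions their exponents do not match. We ask: {\it (1) how many samples does linear realizability require, as a function of the dimension, the horizon and the number of actions, and (2) how much can offline data or a simulator change the answer?}

\paragraph{Our Contributions.}
We answer both questions up to a fixed polynomial, simultaneously in all parameters (Theorem~\ref{thm:main}). The proof has three parts.

First, we give an online algorithm that uses $2^{O(d)}\poly(H/\epsilon)$ episodes for any $A$ (Theorem~\ref{thm:vol}). Searching a net of parameters costs $(dH/\epsilon)^{O(d)}$, so this removes the horizon and the accuracy from the base of the exponential.

Second, we give an online algorithm that divides the horizon into $m\le d$ blocks of length $k$ and is polynomial in $A^{k-1}\binom{d+m}{d}H/\epsilon$ (Theorem~\ref{thm:block}). It needs neither resets nor deterministic transitions.

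Third, we construct hard instances that match the better of these algorithms for every $d$, $H$ and $A$ (Theorem~\ref{thm:lower}). In particular, two actions and a horizon of order $d^2$ force $2^{\Omega(d)}$ samples. This settles the case left open by \citet{weisz2022} with the optimal exponent, at the smallest order of horizon for which that exponent is possible.

\section{Problem Setup}

\paragraph{Notation.}
We write $[n]=\{1,\dots,n\}$, $y_+=\max\{y,0\}$, and $\|\cdot\|$ for the Euclidean norm. The symbols $c$, $C$, $O(\cdot)$, $\asymp$ and $\poly(\cdot)$ involve only absolute constants.

\paragraph{Episodic MDPs.}
An MDP has a finite state space of arbitrary size, actions $[A]$, horizon $H$, an initial distribution, transition kernels $P_h$, and rewards $r_h=R_h(s_h,a_h)\in[0,1]$. Let $J(\pi)$ be the expected total reward of a policy $\pi$, and let $d_h^\pi$ be the law of $(s_h,a_h)$ under it. Let $J^\star$, $V_h^\star$ and $Q_h^\star$ be the optimal values. We call $\pi$ $\epsilon$-optimal if $J(\pi)\ge J^\star-\epsilon$.

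\paragraph{Function Approximation.}
The learner knows the state space and features $\phi_h(s,a)\in\R^d$ with $\|\phi_h(s,a)\|\le1$. We set $\phi_{H+1}=0$ and $B=2H\sqrt d$. The greedy policy $\pi^\theta$ maximizes $\ip{\phi_h(s,a)}{\theta}$ over $a$, with a fixed rule for ties. As in \citet{weisz2022}, one parameter serves all steps.

\begin{aspt}[Linear Realizability]\label{aspt:lin}
There is a $\theta^\star$ with $\|\theta^\star\|\le B$ such that $Q_h^\star(s,a)=\ip{\phi_h(s,a)}{\theta^\star}$ for all $s,a,h$.
\end{aspt}

\paragraph{Hybrid RL.}
We consider three increasingly powerful learners. An \emph{online} learner runs episodes with policies of its choice. A \emph{hybrid} learner may also draw trajectories from a behavior policy $\pi_{\off}$ whose single-policy concentrability is at most $2$. That is, some optimal policy $\pi^\star$ satisfies $d_h^{\pi^\star}\le2d_h^{\pi_{\off}}$ for all $h$. A hybrid learner \emph{with a simulator} may in addition query any $(s,a,h)$ and observe the reward and a draw of the next state.

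Each episode, offline trajectory or query counts as one sample. For these three models, let $N^\star_{\on}\ge N^\star_{\hyb}\ge N^\star_{\simu}$ be the smallest budgets with which some learner returns an $\epsilon$-optimal policy with probability at least $2/3$, on every instance with parameters $d,H,A$ that satisfies Assumption~\ref{aspt:lin}.

\section{A Measure of Complexity}

Without completeness, errors can grow at each Bellman backup. A learner can perform fewer backups by handling $k$ steps at once, at the price of importance weights of size $A^{k-1}$. We will show that the cost of the remaining $m=\lceil H/k\rceil$ backups is governed by $\binom{d+m}{d}$, the dimension of the polynomials of degree at most $m$ in $d$ variables. Alternatively, the learner can search the parameter space directly.

\begin{defn}
Let $\displaystyle\Lambda=\Lambda(d,H,A)=\min\Big\{2^d,\ \min_{k\in[H]}A^{k-1}\binom{d+\lceil H/k\rceil}{d}\Big\}$.
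\end{defn}

Note that $\Lambda\ge d+1$.

\paragraph{Main Result.}
No other strategy improves on these two by more than a polynomial.

\begin{thm}[Minimax Sample Complexity]\label{thm:main}
There are absolute constants $c,C>0$ such that for all $d\ge3$, $H\ge2$, $A\ge2$ and $0<\epsilon\le1/100$,
\[
c\,(\Lambda H/\epsilon)^{c}\ \le\ N^\star_{\simu}\ \le\ N^\star_{\hyb}\ \le\ N^\star_{\on}\ \le\ (\Lambda H/\epsilon)^{C}.
\]
\end{thm}

Appendix~\ref{app:main} deduces this from the next two sections. A simulator can generate data from any state-action distribution determined by the features. The lower bound therefore also covers offline data with the best possible feature coverage, such as data from a G-optimal design at each step.

\section{Online Learning Without Completeness}

\paragraph{Shrinking the Volume of the Parameter Set.}
Define
\[
v(\theta)=\E\max_a\ip{\phi_1(s_1,a)}{\theta},\qquad
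\gE_h^\pi(\theta)=\E_\pi\Big[\ip{\phi_h(s_h,a_h)}{\theta}-r_h-\max_a\ip{\phi_{h+1}(s_{h+1},a)}{\theta}\Big].
\]
Like OLIVE \citep{jiang2017}, Algorithm~\ref{alg:vol} discards parameters with a large average Bellman error $\gE_h^\pi$. Running one greedy policy may refute only a tiny neighborhood of its parameter. We instead redraw the parameter \emph{at every step} from a cell that holds a $2^{-O(d)}$ fraction of the survivors. Either this policy is nearly optimal, or the survivors or their convex hull lose a noticeable fraction of their volume.

\begin{algorithm}[h]
\caption{Volume Elimination}\label{alg:vol}
\begin{algorithmic}[1]
\State Set $\zeta=\frac{\epsilon}{30(H+1)}$ and $I=1+\big\lceil 18^d\,\frac{8Bd}{\zeta}\ln\frac{2(B+1)}{\zeta}\big\rceil$. Hats denote empirical estimates, accurate to $\zeta$ uniformly over $\|\theta\|\le B+1$.
\For{each multiple $v_0$ of $\zeta$ in $[0,H]$}
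\State $W\gets\{\theta:\|\theta\|\le B+1,\ |\hat v(\theta)-v_0|\le3\zeta\}$.
\For{$I$ iterations, or until $\vol W=0$}
\State Let $U=\conv W$. Find $\bar\theta$ such that $\gK=(U-\bar\theta)\cap(\bar\theta-U)$ has volume at least $2^{-d}\vol U$.
\State Find a cell $W\cap(z+\gK/8)$ of volume at least $18^{-d}\vol W$. Let $\rho$ be uniform on it.
\State Let $\pi$ draw a fresh $\theta'\sim\rho$ at each step and play the action of $\pi^{\theta'}$.
\State Run $\pi$ and set $W\gets\{\theta\in W:|\hat\gE_h^\pi(\theta)|\le2\zeta\text{ for all }h\in[H]\}$.
\EndFor
\EndFor
\State Estimate $J(\pi)$ to accuracy $\epsilon/4$ for every policy that was run, and return the best.
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:vol}
Let $\epsilon,\delta\in(0,1/2)$. Algorithm~\ref{alg:vol} uses $18^d\poly(dH/\epsilon)\log(1/\delta)$ episodes and returns an $\epsilon$-optimal policy with probability at least $1-\delta$.
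\end{thm}

The proof is in Appendix~\ref{app:vol}.

\paragraph{Backing Up One Block at a Time.}
Fix $k\in[H]$ and let $m=\lceil H/k\rceil$. The \emph{level} of step $h$ is $j(h)=\lceil(H+1-h)/k\rceil\in\{0,\dots,m\}$. Write $\pi\circ_h\pi'$ for the policy that follows $\pi$ through step $h$ and $\pi'$ afterwards. Given the current parameter set $W$, define
\[
u(\pi,h)=\E_\pi\,\phi_h(s_h,a_h),\qquad \wid(u)=\sup_{\theta,\theta'\in W}\ip{u}{\theta-\theta'}.
\]
Algorithm~\ref{alg:block} reduces the width of a mean feature vector by imposing a $k$-step Bellman equation, and then recursing on the continuations that are still wide. \citet{kane2023} used blocks for deterministic transitions, and the recursion resembles those of \citet{du2019} and \citet{mhammedi2024}. We count the recursive calls by passing to $m$-th tensor powers, a device that \citet{barvinok2014} used to approximate convex bodies by polytopes.

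\begin{algorithm}[h]
\caption{Block Elimination}\label{alg:block}
\begin{algorithmic}[1]
\State Set $X=\binom{d+m}{d}BH/\epsilon$, $\ L=\lceil CX^3\rceil$, $\ \zeta=\epsilon/(35\cdot4^mH\sqrt L)$ and $\tau_j=7\zeta\,(4L^{1/(2m)})^j$.
\State Let $W=\{\theta:\|\theta\|\le B\}$, and let $\Pi$ be the greedy policies of a minimal $\frac{\zeta}{2H}$-net of this ball.
\Loop
\State Pick $\theta\in W$. Run $\pi=\pi^\theta$ to estimate $u(\pi\circ_{h-1}\pi',h)$ for all $h\in[H]$ and $\pi'\in\Pi\cup\{\pi\}$.
\State If one of these estimates has width above $\tau_{j(h)}$, call \Call{Resolve}{$\pi\circ_{h-1}\pi',h$}. Otherwise return $\pi$.
\EndLoop
\Procedure{Resolve}{$\pi,h$}
\State Let $h'=\min\{h+k,H+1\}$. Run $\pi$ through step $h$, followed by uniform actions.
\State Estimate $u=u(\pi,h)$ and, for all $\pi'\in\Pi$, $\ u_{\pi'}=u(\pi\circ_h\pi',h')$ and $r_{\pi'}=\E_{\pi\circ_h\pi'}\sum_{t=h}^{h'-1}r_t$.
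\State $W\gets\{\theta\in W:|\ip{\hat u}{\theta}-\max_{\pi'\in\Pi}(\hat r_{\pi'}+\ip{\hat u_{\pi'}}{\theta})|\le3\zeta\}$.
\While{some $\pi'\in\Pi$ has $\wid(\hat u_{\pi'})>\tau_{j(h')}$}
\State \Call{Resolve}{$\pi\circ_h\pi',h'$}.
\EndWhile
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:block}
Let $\epsilon,\delta\in(0,1/2)$, and suppose that $m\le d$. Algorithm~\ref{alg:block} uses $\poly\big(A^{k-1}\binom{d+m}{d}H/\epsilon\big)\log(1/\delta)$ episodes and returns an $\epsilon$-optimal policy with probability at least $1-\delta$.
\end{thm}

The proof is in Appendix~\ref{app:block}.

\section{A Recipe for Hard Instances}

Our instances hide a string $x\in\{0,1\}^n$. Up to a known constant, the optimal value of each action is a known function of $x$, which we call an \emph{option}. A state is a \emph{menu} of $A$ options. As in \citet{weisz2021,weisz2022}, the dependence on $x$ decays over the episode, so the final reward reveals almost nothing. Recall that the characters of $\{0,1\}^n$ are the functions $\chi_S(x)=(-1)^{\sum_{i\in S}x_i}$.

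\begin{defn}[Chain]\label{defn:chain}
Let $\Omega\subseteq\{0,1\}^n$ be nonempty, and let $\gL$ be the span of at most $d$ characters, including the constant one. A chain of length $T$ and error $\delta$ consists of finite sets $\gG_0,\dots,\gG_T$ of options. Each option is a function in $\gL$ with values in $[-\frac14,\frac14]$, and may carry a label. We require the following.
\begin{enumerate}
\itemsep0em
\item For $t<T$, each $G\in\gG_t$ has a constant $c_G$ and a distribution $\nu_G$ on menus $(G_1,\dots,G_A)\in\gG_{t+1}^A$ such that
\[
G(x)=c_G+\E_{\nu_G}\max_aG_a(x)
\]
for all $x\in\Omega$ outside an \emph{exceptional set} of size at most $\delta|\Omega|$.
\item Each $G\in\gG_T$ varies by at most $\delta$ on $\Omega$.
\item $\gG_0$ contains only the constant $\frac14$. There is a $t_0\in[T]$ such that the options in $\gG_t$ with $t<t_0$ have $c_G=0$ and no exceptions, and each option in $\gG_{t_0}$ exceeds $\frac18$ on at most $\delta|\Omega|$ points of $\Omega$.
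\end{enumerate}
\end{defn}

\begin{prop}\label{prop:recipe}
If a chain of length $T\le H-2$ and error $\delta\le1/100$ exists, then $N^\star_{\simu}\ge\frac{1}{100(T+2)\delta}$ for all $\epsilon\le1/100$.
\end{prop}

We prove this in Appendix~\ref{app:recipe}. Our chain proceeds in rounds, each with three phases.

\emph{Guessing.} The agent guesses $x$. Its value becomes a sum of \emph{claims}, each asserting that the guess is right on a small set of coordinates. For almost every $x$, few claims are true.

\emph{Discarding.} The agent must give up most claims. With two actions, we offer two random groups of claims and make it discard one. This loses value when both groups contain a true claim. However, the expected loss is a convex function of the number $Z$ of true claims, with a small slope when $Z$ is small. It can therefore be repaid \emph{exactly} by occasionally offering a choice between $0$ and $Z-y$, for a random threshold $y$.

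\emph{Spreading.} The remaining claims are converted into a linear function of $x$. Its coefficients have a small sum but may be concentrated. We take $\Omega$ inside an affine subspace defined by an expander, where this function has another representation with uniformly small coefficients. Only sparse structures are used, which keeps $d$ linear in $n$.

With $n2^{O(\ell)}$ features, a round takes $O(\lceil n/\log A\rceil)$ steps and shrinks the dependence on $x$ by a factor $2^{\Omega(\ell)}$. Appendix~\ref{app:lower} gives the details and proves the following.

\begin{thm}\label{thm:lower}
There are absolute constants $\ell_0,C_0\ge1$ with the following property. Let $\ell\ge\ell_0$ and $n\ge50\ell$ be integers, and let $A\ge2$. If
\[
d\ge n2^{52\ell}\qquad\text{and}\qquad H\ge C_0\,\frac n\ell\Big\lceil\frac{n}{\log_2A}\Big\rceil,
\]
then $N^\star_{\simu}\ge2^{n/8}$ for all $\epsilon\le1/100$.
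\end{thm}

\section{Case Studies}

We now evaluate $\Lambda$ at the two extremes of $A$. The calculations are in Appendix~\ref{app:cases}.

\subsection{Two Actions.}

\begin{prop}\label{prop:two}
Let $A=2$. Then $\log\Lambda\asymp\log d+\sqrt{H\log(2+d^2/H)}$ if $H\le d^2$, and $\log\Lambda\asymp d$ if $H\ge d^2$.
\end{prop}

It follows that a family of such problems can be learned with $\poly(d,H,1/\epsilon)$ samples exactly when $H=O(\log d)$ or $d=O(\log H)$. Stochastic transitions are essential here, since the planner of \citet{weisz2022} has polynomial query cost without them.

\subsection{Many Actions.}

\begin{prop}\label{prop:many}
Let $A\ge2^d$. Then $\log\Lambda\asymp H\log(2+d/H)$ if $H\le d$, and $\log\Lambda\asymp d$ if $H\ge d$.
\end{prop}

This is the regime studied by \citet{weisz2021}. Comparing the two cases shows what additional actions do. They lower the horizon at which the full difficulty $2^{\Theta(d)}$ is reached from $d^2$ to $d$. Once $H\ge d^2$, they change the sample complexity by at most a polynomial.

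\section{Conclusion and Discussion}

Under linear realizability, the single quantity $\Lambda$ determines the sample complexity up to a polynomial. In the worst case, neither a simulator nor offline coverage of an optimal policy substitutes for completeness.

\paragraph{Limitations and Future Work.}
We have not optimized the constants in the exponents, and those in the lower bound are very small. Our upper bounds count samples only. If each step may have its own parameter, as in the linear class of \citet{tanxu2024}, the lower bound still applies, but our proof of Theorem~\ref{thm:vol} does not. Finally, our offline data cover one of several optimal policies. We make no claim about data with bounded all-policy concentrability.

\newpage
\appendix

\section{Proof of Theorem \ref{thm:vol}}\label{app:vol}

\paragraph{The algorithm is well defined.}
The sets $W$ and $U$ are compact. By Fubini's theorem,
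\[
\int\vol\big(U\cap(2y-U)\big)\,dy=2^{-d}(\vol U)^2,
\]
and the integrand vanishes outside $U$. Hence $\bar\theta$ exists; this argument is due to \citet{stein1956}. The set $\gK$ is convex and symmetric about $0$. Similarly,
\[
\int\vol\big(W\cap(z+\gK/8)\big)\,dz=\vol W\cdot\vol(\gK/8)\ge16^{-d}\vol W\cdot\vol U.
\]
This integrand vanishes outside $U+\gK/8\subseteq\bar\theta+\frac98(U-\bar\theta)$, a set of volume $(9/8)^d\vol U$. Hence the cell exists.

\paragraph{Estimation.}
For $\|\theta\|\le B+1$, the random variables defining $v(\theta)$ and $\gE_h^\pi(\theta)$ are bounded by $4B$ and are $2$-Lipschitz in $\theta$. There are $O(IH/\zeta)$ batches of fresh episodes. By Hoeffding's inequality and a union bound over a net, batches of size $\poly(dH/\epsilon)\log(1/\delta)$ make every estimate accurate with probability $1-\delta$. This gives the stated budget. We work on this event.

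Fix $v_0$ with $|v_0-J^\star|\le\zeta$, and set $\gE_0^\pi(\theta)=v_0-v(\theta)$. Since $v(\theta^\star)=J^\star$ and $\gE_h^\pi(\theta^\star)=0$ for $h\ge1$, the ball of radius $\zeta/2$ around $\theta^\star$ always stays in $W$.

\paragraph{Some iteration removes little.}
Consider an iteration that replaces $W$ by $W'$. Call it \emph{good} if
\[
\text{(i) }\ \bar\theta+\gK/2\subseteq\conv W',\qquad\text{(ii) }\ \rho(W')\ge1-\zeta/(4B).
\]
Suppose (i) fails at a point $y\in\bar\theta+\gK/2$. Some half-space with $y$ on its boundary misses $\conv W'$. It contains half of the set $y+\gK/2\subseteq\bar\theta+\gK\subseteq U$. So the convex hull loses at least a fraction $4^{-d}/2$ of its volume. If (ii) fails, $W$ loses at least a fraction $18^{-d}\zeta/(4B)$ of its volume. The logarithm of either volume can fall by at most $d\ln(2(B+1)/\zeta)$ in total. Thus one of the $I$ iterations is good.

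\paragraph{A good iteration has a good policy.}
Let $\pi$ be its policy. For $h=0,\dots,H$ we have $|\gE_h^\pi|\le4\zeta$ on $W'$, so (ii) gives $\E_{\theta'\sim\rho}\,\gE_h^\pi(\theta')\le5\zeta$. For $h\in[H+1]$ define
\[
F_h^{\theta'}(\theta)=\E_\pi\Big[\ip{\phi_{h-1}(s_{h-1},a_{h-1})}{\theta}-r_{h-1}-\ip{\phi_h(s_h,\pi_h^{\theta'}(s_h))}{\theta}\Big],
\]
where for $h=1$ the first two terms are replaced by $v_0$. We have $F_h^{\theta'}(\theta)\ge\gE_{h-1}^\pi(\theta)$, with equality at $\theta=\theta'$. As $F_h^{\theta'}$ is affine, it is at least $-4\zeta$ on all of $\conv W'$. Since $\pi$ draws its parameter independently of the current state, the following sum telescopes for every $\theta\in\R^d$:
\begin{equation}\label{eq:telescope}
\sum_{h=1}^{H+1}\E_{\theta'\sim\rho}\,F_h^{\theta'}(\theta)=v_0-J(\pi).
\end{equation}
Let $\theta$ and $\theta'$ lie in the cell. Then $\theta-\theta'\in\gK/4$, so $\bar\theta-2(\theta-\theta')\in\conv W'$ by (i). Therefore
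\[
F_h^{\theta'}(\theta)=F_h^{\theta'}(\theta')+\tfrac12F_h^{\theta'}(\bar\theta)-\tfrac12F_h^{\theta'}\big(\bar\theta-2(\theta-\theta')\big)
\le\gE_{h-1}^\pi(\theta')+\tfrac12F_h^{\theta'}(\bar\theta)+2\zeta.
\]
Average over $\theta'\sim\rho$, sum over $h$, and apply \eqref{eq:telescope} at both $\theta$ and $\bar\theta$. This gives
\[
v_0-J(\pi)\le\tfrac12\big(v_0-J(\pi)\big)+7(H+1)\zeta.
\]
Hence $J^\star-J(\pi)\le15(H+1)\zeta=\epsilon/2$. The final selection loses at most $\epsilon/2$. \qed

\section{Proof of Theorem \ref{thm:block}}\label{app:block}

The next lemma applies the determinant argument for the eluder dimension \citep{russo2013} to tensor powers.

\begin{lem}\label{lem:tensor}
Let $u_t,e_t\in\R^d$ for $t\in[L]$ satisfy $\|u_t\|\le1$, $\|e_t\|\le\Gamma$, $\ip{u_t}{e_t}\ge L^{1/(2m)}$, and $|\ip{u_i}{e_t}|\le1$ for $i<t$. Then $L\le\binom{d+m}{d}\log_2(1+L\Gamma^{2m})$.
\end{lem}

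\begin{proof}
The vectors $U_t=u_t^{\otimes m}$ and $E_t=e_t^{\otimes m}$ lie in the space of symmetric tensors, which has dimension at most $\binom{d+m}{d}$. On this space let $\Sigma_t=\Gamma^{-2m}\mathrm{Id}+\sum_{i<t}U_iU_i^\top$. Then $E_t^\top\Sigma_tE_t\le t\le L\le\ip{U_t}{E_t}^2$. By Cauchy--Schwarz, $U_t^\top\Sigma_t^{-1}U_t\ge1$, so $\det\Sigma_{t+1}\ge2\det\Sigma_t$. Every eigenvalue of $\Sigma_{L+1}$ is at most $\Gamma^{-2m}+L$, and the bound follows.
\end{proof}

\paragraph{Estimation.}
We stop the algorithm if it requests more than $2mL+1$ batches. In each batch we estimate vectors to Euclidean accuracy $\zeta/(2B)$ and rewards to accuracy $\zeta/2$. Widths are then accurate to $\zeta$, for any $W$ inside the initial ball.

In the outer loop, $u(\pi\circ_{h-1}\pi',h)$ is estimated by averaging $\phi_h(s_h,\pi'_h(s_h))$. In \textsc{Resolve}, we average $\phi_{h'}(s_{h'},\pi'_{h'}(s_{h'}))$ and $\sum_{t=h}^{h'-1}r_t$ with the importance weight
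\[
A^{h'-h-1}\,\one\{a_t=\pi'_t(s_t)\text{ for }h<t<h'\}\le A^{k-1}.
\]
Since $m\le d$, we have $2^m\le\binom{d+m}{d}$, and so $2B/\zeta\le70X^2\sqrt L$. Also $\log|\Pi|=O(d\log(BH/\zeta))$. By Hoeffding's inequality, batches of $\poly(A^{k-1}X)\log(1/\delta)$ fresh episodes make all estimates accurate with probability $1-\delta$. This gives the stated budget. We work on this event.

\paragraph{The true parameter survives.}
Let $\pi^\sharp\in\Pi$ correspond to the net point nearest to $\theta^\star$. Its actions satisfy $V_t^\star(s)-Q_t^\star(s,\pi_t^\sharp(s))\le\zeta/H$ everywhere. In a call to \textsc{Resolve}, the Bellman equations give
\[
\ip{u}{\theta^\star}-r_{\pi'}-\ip{u_{\pi'}}{\theta^\star}=\sum_{t=h+1}^{\min\{h',H\}}\E_{\pi\circ_h\pi'}\big[V_t^\star(s_t)-Q_t^\star(s_t,a_t)\big].
\]
This is nonnegative for every $\pi'$ and at most $\zeta$ for $\pi'=\pi^\sharp$. Estimation adds an error of at most $3\zeta/2$, so $\theta^\star$ stays in $W$.

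\paragraph{Counting calls.}
Consider a call at level $j=j(h)\ge1$. Its recursive calls have level $j(h')=j-1$, and no call has level $0$ because $\phi_{H+1}=0$. When the call starts, $\wid(u)>\tau_j-\zeta\ge\tau_j/2$. After its update, all $\theta,\theta'\in W$ satisfy
\[
\ip{\hat u}{\theta-\theta'}\le\max_{\pi'\in\Pi}\ip{\hat u_{\pi'}}{\theta-\theta'}+6\zeta.
\]
So when the call ends, $\wid(u)\le\tau_{j-1}+7\zeta\le2\tau_{j-1}$. This remains true later, since $W$ only shrinks.

Calls at one level are never nested. Suppose that $L$ calls start at level $j$, with mean feature vectors $u_1,\dots,u_L$. At the start of the $t$-th, choose $\theta,\theta'\in W$ with $\ip{u_t}{\theta-\theta'}\ge\tau_j/2$, and put $e_t=(\theta-\theta')/(2\tau_{j-1})$. Lemma~\ref{lem:tensor} applies with $\Gamma=2B/\zeta$ and gives $L=O(X^2\log(XL))$. This is false for $L=\lceil CX^3\rceil$ with $C$ large. Hence there are fewer than $mL$ calls. Each pass of the outer loop except the last makes a call, so the algorithm returns within its limit on batches.

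\paragraph{The output is nearly optimal.}
Let $\pi=\pi^\theta$ be returned. Write $u_h=u(\pi,h)$ and $u_h^\sharp=u(\pi\circ_{h-1}\pi^\sharp,h)$. Both have width at most $2\tau_m$, and $\ip{u_h^\sharp-u_h}{\theta}\le0$ because $\pi$ is greedy for $\theta$. Thus
\[
J^\star-J(\pi)=\sum_{h=1}^H\E_\pi\big[V_h^\star(s_h)-Q_h^\star(s_h,a_h)\big]
\le\zeta+\sum_{h=1}^H\ip{u_h^\sharp-u_h}{\theta^\star-\theta}\le5H\tau_m=\epsilon.
\]
This proves the theorem. \qed

\section{Proof of Proposition \ref{prop:recipe}}\label{app:recipe}

\paragraph{The instances.}
An instance is indexed by $x\in\Omega$ and $y\in\{1,2\}^{\lceil1/\delta\rceil}$. The first state is a uniformly random coordinate $i$ of $y$. The first step has zero reward, and at this step the actions above $2$ are copies of action $2$.

Action $y_i$ is \emph{safe}. It leads to a path of $T+1$ states that each pay $(T/2+1/4)/(T+1)$, whatever the action. The other action is \emph{risky}. It leads to a menu drawn from $\nu_G$, where $G$ is the option in $\gG_0$. The two actions will be tied in value; \citet{liu2026} use such ties for offline lower bounds.

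On the risky branch, the states at step $t+1$ are the menus in $\gG_t^A$, for $t\in[T]$. An action selects an option $G$ from the menu. If $t<T$, the next menu is drawn from $\nu_G$ and the reward is
\[
\tfrac12+G(x)-\E_{\nu_G}\max_aG_a(x)\in[0,1].
\]
If $t=T$, the reward is $0$, and the next state pays $1$ with probability $\frac12+G(x)$ and pays $0$ otherwise. After step $T+2$, both branches enter an absorbing state with zero reward.

By backward induction, selecting $G\in\gG_t$ has optimal value $(T-t+1)/2+G(x)$ for \emph{every} $x\in\Omega$. Both initial actions have value $T/2+1/4$. So each $Q_h^\star(s,a)$ is the value at $x$ of a function in $\gL$ that does not depend on $y$ and is bounded by $H$ on $\{0,1\}^n$. Let $\phi_h(s,a)$ be its vector of Fourier coefficients divided by $2H$, and let $\theta^\star=2H(\chi_S(x))_S$, padding both with zeros. By Parseval's identity $\|\phi_h(s,a)\|\le1$, and clearly $\|\theta^\star\|\le B$. Assumption~\ref{aspt:lin} holds, with features that depend on neither $x$ nor $y$.

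Let $\pi_{\off}$ be uniform on actions $\{1,2\}$. The policy that takes action $y_i$ and then follows $\pi_{\off}$ is optimal and has concentrability $2$. Since $\pi_{\off}$ is fixed, every sample can be produced by at most $T+2$ simulator queries.

\paragraph{A reference process.}
Draw $x$ and $y$ uniformly and independently, and consider a learner that makes at most $1/(100\delta)$ queries. Fix $x_0\in\Omega$. Define a reference MDP with the same $y$, in which the rewards for $t<T$ are $\frac12+c_G$ and the last transition uses probability $\frac12+G(x_0)$. The learner's run on this MDP is independent of $x$.

Couple the two runs. A query can be answered differently only if $x$ is exceptional for its option, or if the last transition differs. By conditions 1 and 2, each query of the reference run causes a difference with probability at most $\delta$. The runs therefore return the same policy with probability at least $0.99$.

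\paragraph{The reference output is poor.}
Let $\hat\pi$ be the output of the reference run, and execute it once in the instance $(x,y)$. On the risky branch, let $G^{(t)}$ be the option it selects from $\gG_t$, with $G^{(0)}=\frac14$. The suboptimality of $\hat\pi$ is the expected sum of the nonnegative gaps $V_h^\star-Q_h^\star$. For $t\le t_0$, the best entry of the $t$-th menu has conditional mean $G^{(t-1)}(x)$. The gaps at these menus telescope, so
\[
J^\star-J(\hat\pi)\ge\E\Big[\one\{\text{risky}\}\big(\tfrac14-G^{(t_0)}(x)\big)\,\Big|\,x,y,\hat\pi\Big]\ge\frac p8,
\]
where $p=\Pr\big(\text{risky and }G^{(t_0)}(x)\le\frac18\mid x,y,\hat\pi\big)$.

The learner queries at most $1\%$ of the initial states. At any other initial state, $y_i$ is uniform given its observations. So the risky action is taken with overall probability at least $0.495$. By condition 3, the episode up to the selection of $G^{(t_0)}$ is independent of $x$, and $G^{(t_0)}(x)>\frac18$ with probability at most $\delta$. Hence $\E p\ge0.485$, which gives $\Pr(p\ge0.1)>0.42$. By the coupling, the true output has suboptimality at least $1/80$ with probability greater than $1/3$. This then holds for some fixed $(x,y)$. \qed

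\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

Throughout, $\ell$ exceeds a large absolute constant $\ell_0$. Put
\[
q=2^\ell,\qquad D=50\ell,\qquad K=\lceil2n/D\rceil,\qquad b=\lfloor\log_2A\rfloor,\qquad\delta=2^{-n/4}.
\]
Since $D\le n$, we have $K\le3n/D$. We also have $enq/K\le eqD/2\le q^2$.

\subsection{Two Sparse Structures}

\begin{lem}[Few Claims Are True]\label{lem:sets}
There are sets $I_{i,l}\subseteq[n]$, for $(i,l)\in[n]\times[q]$, with the following properties. Each $I_{i,l}$ contains $i$ and has at most $D+1$ elements. Each coordinate lies in at most $q(D+1)$ of the sets. For every $w\in\{0,1\}^n$, at most $2^{5n/8}$ strings agree with $w$ on $I_{i,l}$ for $K$ or more indices $(i,l)$.
\end{lem}

\begin{proof}
Let $I_{i,l}=\{i,p_{l,1}(i),\dots,p_{l,D}(i)\}$, for independent uniform permutations $p_{l,j}$ of $[n]$. The first two properties always hold. There are $\binom{nq}{K}\le q^{2K}\le2^{n/8}$ choices of $K$ indices. For one such choice, the sets all lie inside a given set of at most $n/2$ coordinates with probability at most $2^{-DK}\le2^{-2n}$. By a union bound, we can fix the permutations so that any $K$ of the sets cover more than $n/2$ coordinates. Each choice of $K$ indices then accounts for at most $2^{n/2}$ strings.
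\end{proof}

The next proof uses the null space property of expanders from \citet{berinde2008}. We include the argument.

\begin{lem}[Spreading]\label{lem:spread}
There is a set $\Omega\subseteq\{0,1\}^n$ with $|\Omega|\ge2^{7n/8}$ and the following property. If $\|v\|_\infty\le1$ and $\|v\|_1\le n/q$, then some $v'$ with $\|v'\|_\infty\le6q^{-1/8}$ makes $\ip{v-v'}{x}$ constant on $\Omega$.
\end{lem}

\begin{proof}
If $n<q^{3/4}$, take $\Omega=\{0,1\}^n$ and $v'=v$. Otherwise let
\[
s=\lfloor nq^{-3/4}\rfloor\ge n/q,\qquad\beta=q^{-1/8},\qquad\Delta=\lceil q^{1/4}\rceil,\qquad r=\lceil nq^{-1/4}\rceil.
\]
Give each coordinate $\Delta$ edges, with independent uniform endpoints in $[r]$. In an ordered list of edges, call an edge a \emph{repeat} if an earlier edge has the same endpoint. The number of repeats does not depend on the order. For $t\le2s$ we have
\[
\frac{e\Delta t}{\beta r}\le2e\,q^{5/8}\,\frac tn\le4e\Big(\frac tn\Big)^{1/6}\le\Big(\frac tn\Big)^{1/7}.
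\]
So the edges of $t$ given coordinates contain at least $a=\lceil\beta\Delta t\rceil$ repeats with probability at most $\binom{\Delta t}{a}(\Delta t/r)^a\le(t/n)^{q^{1/8}t/7}$. Multiplying by $(en/t)^t$ and summing over $t\le2s$ gives less than $1$. Fix a graph in which any $t\le2s$ coordinates have at most $\beta\Delta t$ repeats, and let $P$ be its $r\times n$ matrix of edge multiplicities.

For $x\in\{0,1\}^n$, the vector $Px$ has nonnegative integer entries with sum at most $n\Delta$. It takes at most $\binom{n\Delta+r}{r}\le(e+2e\sqrt q)^r\le q^r\le2^{n/8}$ values. Let $\Omega$ be a largest fiber of this map.

Let $u\in\ker P$. Order the coordinates by decreasing $|u_i|$, and split them into consecutive blocks $S_0,S_1,\dots$ of size $s$, the last possibly smaller. Order the edges accordingly, and give each edge from $i$ the weight $|u_i|$. Consider only the edges that end at a neighbor of $S_0$. Since $Pu=0$, the first edge at each such neighbor weighs no more than the repeats there. So $\Delta\|u_{S_0}\|_1$ is at most twice the total weight of these repeats.

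For each $t\le s$, the first $t$ coordinates have at most $\beta\Delta t$ repeats. Summing by parts, the repeats from $S_0$ weigh at most $\beta\Delta\|u_{S_0}\|_1$. For $j\ge1$, expansion of $S_0\cup S_j$ shows that at most $2\beta\Delta s$ edges from $S_j$ end at a neighbor of $S_0$. Each weighs at most $\|u_{S_{j-1}}\|_1/s$. Altogether, $\|u_{S_0}\|_1\le6\beta\|u\|_1$.

As $\|v\|_\infty\le1$ and $\|v\|_1\le s$, we get $|\ip vu|\le\|u_{S_0}\|_1\le6\beta\|u\|_1$ on $\ker P$. By the Hahn--Banach theorem, some $v'$ with $\|v'\|_\infty\le6\beta$ defines the same functional on $\ker P$. Differences of points of $\Omega$ lie in $\ker P$, which proves the lemma.
\end{proof}

Fix these sets and this $\Omega$. Let $\gL$ be spanned by the characters $\chi_S$ with $S$ contained in some $I_{i,l}$. There are at most $nq2^{D+1}\le n2^{52\ell}\le d$ of them. Every option below is a sum of functions that each depend on a single set $I_{i,l}$, and so lies in $\gL$.

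\subsection{Discarding Claims}

Given $w\in\{0,1\}^n$, the \emph{claim} with index $(i,l)$ is the function $x\mapsto\one\{x=w\text{ on }I_{i,l}\}$. A \emph{list} is a sequence whose entries are zero functions or claims with distinct indices, all for the same $w$. Let $Z(x)$ be the sum of its entries. By the two lemmas, there is a set $\Omega_w\subseteq\Omega$ of size at most $\delta|\Omega|$ such that
\begin{equation}\label{eq:few}
Z(x)<K\quad\text{for every list for $w$ and every }x\in\Omega\setminus\Omega_w.
\end{equation}

\begin{lem}[The Loss Is Convex]\label{lem:convex}
Let $g\ge1$ and $M\ge4gK$. Mark $Z$ out of $M$ items, and draw two disjoint groups of $g$ items uniformly at random. Let $Z_+$ and $Z_-$ be the numbers of marked items in the groups, and let $f(Z)=\E\min\{Z_+,Z_-\}$. There are numbers $0\le c_y\le4g^2/M^2$ such that
\[
f(Z)=\sum_{y=1}^{K-1}c_y\,(Z-y)_+\qquad\text{for }Z=0,1,\dots,K.
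\]
\end{lem}

\begin{proof}
Since $f(0)=f(1)=0$, the identity holds with $c_y=f(y+1)-2f(y)+f(y-1)$. Label the items in the two groups by $+1$ and $-1$, and the others by $0$. Then $f(Z)=gZ/M-\frac12\E|\xi_1+\dots+\xi_Z|$, where the $\xi_i$ are the labels of distinct items. Let $\xi,\xi'$ be the labels of two items, and let $Y$ be the sum of the labels of $y-1$ others. By exchangeability,
\begin{align*}
c_y&=-\tfrac12\E\big[|Y+\xi+\xi'|-|Y+\xi|-|Y+\xi'|+|Y|\big]\\
&=\Pr(\xi=-\xi'\ne0,\ Y=0)-\Pr(\xi=\xi'\ne0,\ Y=-\xi).
\end{align*}
Moreover,
\[
\Pr(\xi=\xi'\ne0)\le\Pr(\xi=-\xi'\ne0)=\frac{2g^2}{M(M-1)}\le\frac{4g^2}{M^2}.
\]
This gives the upper bound. Given any nonzero values of $\xi$ and $\xi'$, the other $y-1$ labels are all zero with probability at least $1-2gK/M\ge\frac12$. So the conditional probability of $Y=0$ is at least $\frac12$, and that of $Y=-\xi$ is at most $\frac12$. Hence $c_y\ge0$.
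\end{proof}

We use two conventions. A menu with fewer than $A$ options is padded by repeating one. Also, suppose an option equals, on $\Omega$, a constant plus the mean of a random function $G'$. We may then absorb the constant into $c_G$, draw $G'$, and continue from $G'$. This \emph{averaging} is part of $\nu_G$ and takes no step. Labels record all earlier draws and choices.

\begin{lem}[Discarding]\label{lem:discard}
Start from $\frac{\sigma}{nq}Z$, where $Z$ is the sum of a list of length $nq$ for $w$. After a fixed number $O(\lceil n/b\rceil)$ of steps, followed by averaging, we reach functions $\omega Z'$ with $\omega\le q^{1/16}\sigma/(nq)$, where $Z'$ is the sum of a list for $w$ of length less than $256K$. All options are bounded by $\sigma$ in absolute value, and all exceptional sets lie in $\Omega_w$.
\end{lem}

\begin{proof}
We maintain a function $\omega Z$ whose list has length $M$, and take steps while $M\ge256K$. The sequence of pairs $(M,\omega)$ will be the same on all paths, and $M\omega$ will not increase from its initial value $\sigma$. Fix $x\in\Omega\setminus\Omega_w$, so that \eqref{eq:few} holds for every list that arises.

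\emph{Case $b\ge4K$.} Let $t=\lfloor2^{b/K}/e\rfloor$, so that $t\ge2^{b/(2K)}\ge4$. Split the list into $Kt$ groups of size at most $\lceil M/(Kt)\rceil$. Each option keeps $K$ groups, with $\omega$ unchanged. There are $\binom{Kt}{K}\le(et)^K\le A$ options. By \eqref{eq:few}, one of them keeps all true claims, so their maximum is $\omega Z(x)$. Pad each new list with zeros to length $K\lceil M/(Kt)\rceil\le M/t+K$. After $i$ steps, $M\le nq/t^i+2K$. Since $nq\le q^2K$, at most $\lceil4\ell K/b\rceil=O(\lceil n/b\rceil)$ steps are taken.

\emph{Case $b<4K$.} Put $\kappa=1/256$, $g=\lfloor\kappa M/K\rfloor\ge1$, $j=\min\{b,K\}$ and $\eta=jg/M$. Then $\kappa b/(8K)\le\eta\le\kappa$. Draw $2j$ disjoint groups of $g$ entries uniformly at random, arranged in $j$ pairs. There are $2^j\le A$ ways to delete one group from each pair. Each leaves a list of length $M'=(1-\eta)M$. Let $Z_a$ denote the sums of these lists.

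The best choice deletes from each pair the group with fewer true claims. By Lemma~\ref{lem:convex},
\begin{equation}\label{eq:repay}
Z(x)=\E\max_aZ_a(x)+j\sum_{y=1}^{K-1}c_y\,(Z(x)-y)_+.
\end{equation}
Let $\gamma=j\sum_yc_y\le4jKg^2/M^2\le4\kappa\eta$, and let $\omega'=(1+2\gamma)\omega$. Draw the next menu as follows.
\begin{itemize}
\itemsep0em
\item With probability $1/(1+2\gamma)$, draw the groups and offer the options $\omega'Z_a$.
\item For each $y\in[K-1]$, with probability $2jc_y/(1+2\gamma)$, offer $0$ and $\omega'(Z-y)/2$.
\end{itemize}
By \eqref{eq:repay}, the expected maximum is exactly $\omega Z(x)$.

The option $0$ is given by the zero list of length $M'$. For the option $\omega'(Z-y)/2$, we average. Take a uniformly random sublist of length $M'$ with probability $M/(2M')\le1$, and the zero list otherwise. The sum of this list has mean $Z/2$. Every path therefore continues with the pair $(M',\omega')$. All options are bounded in absolute value by $M'\omega'\le(1-\eta)(1+8\kappa\eta)M\omega\le M\omega$.

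The final length is at least $K$, so the values of $\eta$ over all steps sum to at most $\ln(nq/K)\le2\ln q$. Hence there are $O(\ell K/b)=O(n/b)$ steps, and $\omega$ grows by a factor of at most $\exp(16\kappa\ln q)=q^{1/16}$.
\end{proof}

\subsection{The Chain}

A round at scale $\sigma$ starts from $\frac\sigma n\sum_{i=1}^n\psi_i(x)$. In the first round, $\sigma=\frac14$ and $\psi_i\equiv1$. In later rounds, $\psi_i(x)$ is either $x_i$ or $1-x_i$.

\paragraph{Guessing.}
The agent chooses a string $w$, at most $b$ bits per step. The option reached after $w_1,\dots,w_t$ is
\[
\frac{\sigma}{nq}\sum_{(i,l)}\psi_i(x)\,\one\{x=w\text{ on }I_{i,l}\cap[t]\}.
\]
For $t=0$ this is the starting function. Extending $w$ never increases a term, and extending it by the bits of $x$ preserves every term. So these $\lceil n/b\rceil$ steps satisfy condition 1 with no exceptions. At $t=n$, each term is a claim for $w$ or the zero function.

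\paragraph{Discarding.}
Apply Lemma~\ref{lem:discard}. This leaves $\omega Z'$, with fewer than $256K$ claims.

\paragraph{Spreading.}
A claim on a set $I$ satisfies
\[
\one\{x=w\text{ on }I\}=\max\Big\{0,\ 1-\sum_{i\in I}\one\{x_i\ne w_i\}\Big\}.
\]
The agent replaces each claim by one of these two affine functions, treating $b$ entries of the list per step. This takes $\lceil256K/b\rceil$ steps, and condition 1 holds with no exceptions. The options are bounded in absolute value by $256KD\omega\le768q^{-15/16}\sigma\le\sigma$.

The result is a constant plus $\omega q(D+1)\ip vx$. By Lemma~\ref{lem:sets}, $\|v\|_\infty\le1$ and $\|v\|_1\le256K/q\le n/q$. By Lemma~\ref{lem:spread}, the result agrees on $\Omega$ with a constant plus $\ip{v''}{x}$, where
\[
\|v''\|_\infty\le6q^{-1/8}\,\omega q(D+1)\le6(D+1)q^{-1/16}\,\frac\sigma n\le\frac{\sigma'}{n},\qquad\sigma'=q^{-1/32}\sigma.
\]
Write $v''$ as the mean of a random vector in $\{-\sigma'/n,\sigma'/n\}^n$. Up to a constant, each such vector gives a starting function at scale $\sigma'$. Averaging thus begins the next round.

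\paragraph{Conclusion.}
Use $\lceil8n/\ell\rceil$ rounds. We have verified condition 1 and the bound $\frac14$ on all options. The last options vary on $\Omega$ by at most the last value of $\sigma'$, which is at most $q^{-n/(4\ell)}=\delta$. This is condition 2. For condition 3, let $t_0=\lceil n/b\rceil$ be the end of the first guessing phase. The earlier options have $c_G=0$ and no exceptions. By \eqref{eq:few}, the option reached by $w$ is at most $K/(4nq)\le\frac18$ outside $\Omega_w$.

The length satisfies $T+2\le C_0(n/\ell)\lceil n/\log_2A\rceil\le\min\{H,C_0n^2\}$, where $C_0$ does not depend on $\ell_0$. Proposition~\ref{prop:recipe} gives $N^\star_{\simu}\ge2^{n/4}/(100C_0n^2)\ge2^{n/8}$ once $\ell_0$ is large enough. \qed

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

\paragraph{Upper bound.}
If $\Lambda=2^d$, use Theorem~\ref{thm:vol}. Otherwise the minimizing $k$ has $\binom{d+m}{d}<2^d$. Then $m<d$, and Theorem~\ref{thm:block} applies.

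\paragraph{Two standard lower bounds.}
In both examples only the first action matters, actions above $2$ are copies of action $2$, and $\pi_{\off}$ is uniform on $\{1,2\}$.

First take $\lfloor d/2\rfloor$ equally likely initial states with one-hot features. At each of them, a uniformly random one of the two actions pays $1$. A learner with at most $\lfloor d/2\rfloor/10$ samples has expected suboptimality at least $0.45$. Its suboptimality is then at least $0.1$ with probability above $1/3$. Thus $N^\star_{\simu}\ge d/30$.

Next take a single initial state. The two actions reach an absorbing state of reward $1$ with probabilities $\frac12\pm\frac{2\epsilon}{H-1}$, in an unknown order. Otherwise they reach an absorbing state of reward $0$. Three features suffice, and no policy is $\epsilon$-optimal for both orders. Each sample contributes $O(\epsilon^2/H^2)$ to the Kullback--Leibler divergence between the two runs. By Pinsker's inequality, $N^\star_{\simu}\ge cH^2/\epsilon^2$.

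\paragraph{Matching $\Lambda$.}
It remains to prove $N^\star_{\simu}\ge c\Lambda^c$, since the theorem then follows by taking a geometric mean with the last bound. Let $\lambda=\log_2\Lambda\le d$. Fix a constant $c_1>0$ with $c_1\le2^{-52\ell_0}$ and $c_1<1/(1+108C_0)$, and put $n=\lfloor c_1\lambda\rfloor$.

If $n<\log_2d$, then $\Lambda\le(2d)^{1/c_1}$ and the bound $d/30$ suffices. Otherwise let $\ell=\lfloor\frac1{52}\log_2(d/n)\rfloor$. Then $\ell\ge\ell_0$, $n\ge50\ell$ and $d\ge n2^{52\ell}$.

Suppose the condition on $H$ in Theorem~\ref{thm:lower} fails. Take $k=\min\{H,\lceil n/\log_2A\rceil\}$. Then $A^{k-1}\le2^n$ and $m=\lceil H/k\rceil\le2C_0n/\ell$. The function $m\log_2(e+ed/m)$ is increasing in $m$ and bounds $\log_2\binom{d+m}{d}$. Since $d/n<2^{52(\ell+1)}$ and $\ell$ is large,
\[
\lambda\le n+\frac{2C_0n}{\ell}\log_2\Big(e+\frac{e\ell d}{n}\Big)\le(1+108C_0)\,n<\lambda.
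\]
This is a contradiction. So Theorem~\ref{thm:lower} applies and gives $N^\star_{\simu}\ge2^{n/8}\ge\frac12\Lambda^{c_1/8}$. \qed

\section{Proofs of Case Studies}\label{app:cases}

The quantity $\log\binom{d+m}{d}$ is increasing in $m$. It has order $m\log(2+d/m)$ for $1\le m\le d$, and it is at least $d\log2$ for $m\ge d$.

\begin{proof}[Proof of Proposition \ref{prop:two}]
If $H\ge d^2$, every $k$ satisfies $k\ge d$ or $\lceil H/k\rceil\ge d$, so $\Lambda=2^d$. Now let $H\le d^2$ and $y=\ln(2+d^2/H)>1$. Then $\sqrt{Hy}=O(d)$.

If $y\ge H$, then $H\le\sqrt{Hy}\le y=O(\log d)$. The choice $k=H$, together with $\Lambda\ge d+1$, gives $\log\Lambda\asymp\log d$.

If $y<H$, let $m_0=\lceil\sqrt{H/y}\rceil\le d$. Then $\log\binom{d+m_0}{d}\asymp\sqrt{Hy}$. The choice $k=\lceil\sqrt{Hy}\rceil$ gives the upper bound. For the lower bound, every $k$ satisfies $k\ge\sqrt{Hy}$ or $\lceil H/k\rceil\ge m_0$, and also $\Lambda\ge d+1$.
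\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:many}]
Every term with $k\ge2$ is at least $2^d$. Hence $\Lambda=\min\{2^d,\binom{d+H}{d}\}$, and the estimates above apply with $m=H$.
\end{proof}

\end{document}
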